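# A short proof of the local stability of Sinkhorn MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Sinkhorn MPC, a feedback scheme that assigns agents to targets by the Sinkhorn algorithm while steering them by model predictive control. The main theorem of Ito and Kashima states that, for linear agents with an energy cost, its equilibria are locally asymptotically stable when the regularization is large, and that those close to an assignment are stable when it is small. We derive both statements from one eigenvalue estimate, whose key step is the Cauchy–Schwarz inequality. The proof gives exponential stability and an explicit threshold. It does not need the equilibrium to be isolated, the state matrices to be invertible, or the targets to be distinct.

## I. Introduction

Moving many agents to a prescribed configuration requires choosing both a destination and a control input for each of them. Sinkhorn MPC, introduced by Ito and Kashima [1], makes the two choices together. At each sampling time, it improves an entropy-regularized optimal transport (OT) plan by one Sinkhorn iteration and moves the agents by model predictive control (MPC). Each of the two parts is stable on its own, and the question is whether their feedback connection is.

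In [1, Theorem 1], local asymptotic stability is asserted for large and for small values of the regularization parameter $\varepsilon$. The journal version [2, Theorem 2] also contains this result, and [3, Theorem 2] extends it to underactuated agents by appealing to the proof in [2]. We know of no other treatment, and our comments on the proof refer to the text of [1].

That proof adds a multiple of Hilbert's projective metric to the MPC value function. It bounds the increment of the sum by five kinds of terms, and then tunes the multiple and $\varepsilon$. The delicate case is small $\varepsilon$, where the interaction between the two parts vanishes, but so does the contraction margin of the Sinkhorn iteration. In fact, the function used in [1] can increase arbitrarily close to the equilibrium (Section V).

We work with the Jacobian instead. The main observation is that a single quadratic form both measures the contraction of a Sinkhorn step and bounds the effect of the Sinkhorn variable on the agents. The contraction margin therefore cancels and never has to be estimated. What remains is to check that a certain variance is small compared with $\varepsilon$, which is immediate in both regimes.

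Several ingredients are known. The Sinkhorn iteration with a fixed kernel was linearized by Soules [4] and Knight [5]. The derivative of the barycentric map is a conditional covariance; see [6, Lemma 1]. Small-gain arguments for a plant driven by an unconverged optimizer appear, for example, in [7]. Our contribution is the estimate for the coupled system in Proposition 1. No result of [1]–[3] is used in the proof of the theorem.

*Organization:* Section II recalls the dynamics, and Section III states the claim. Section IV computes the Jacobian. Section V discusses an example, which the proof does not depend on. Section VI proves the theorem, and Section VII concludes.

*Notation:* Indices $i,j$ range over $\{1,\dots,N\}$. We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector, $\|\cdot\|_2$ for the induced matrix norm, and $\|v\|_G^2:=v^\top Gv$. The conjugate transpose is $v^{\mathsf H}$, the all-ones vector is $1_N$, and $[x_1;\cdots;x_N]$ is a stacked vector. For positive vectors, $\beta\sim\beta'$ means that they are proportional. A matrix is *stable* if its eigenvalues lie in the open unit disk.

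## II. Background on Sinkhorn MPC

Agent $i$ obeys $x_i(k+1)=A_ix_i(k)+B_iu_i(k)$ in $\mathbb R^n$. As in [1], $B_i$ is square and invertible. The targets are $x_1^{\mathsf d},\dots,x_N^{\mathsf d}\in\mathbb R^n$. For a horizon $T_h\ge1$, put

$$
\begin{aligned}
G_i&:=\sum_{k=0}^{T_h-1}A_i^kB_iB_i^\top(A_i^\top)^k, &
\mathcal G_i&:=(A_i^{T_h})^\top G_i^{-1}A_i^{T_h},\\
F_i&:=B_i^\top(A_i^\top)^{T_h-1}G_i^{-1}A_i^{T_h}, &
\bar A_i&:=A_i-B_iF_i .
\end{aligned}
$$

The least input energy that drives a state $v$ to $0$ in $T_h$ steps is $\|v\|_{\mathcal G_i}^2$, and the first optimal input is $-F_iv$ [8, Section 2.2].

For $x=[x_1;\cdots;x_N]$, let $K_{ij}(x):=\exp(-\|x_i-x_j^{\mathsf d}\|_{\mathcal G_i}^2/\varepsilon)$. With the energy cost and barycentric targets, one step $(x,\beta)\mapsto(x^+,\beta^+)$ of Sinkhorn MPC [1, (26), (27)] is determined by

$$
\alpha_i\sum_jK_{ij}(x)\beta_j=\frac1N,\qquad P_{ij}=\alpha_iK_{ij}(x)\beta_j, \tag{1}
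$$

$$
x_i^+=\bar A_ix_i+(I-\bar A_i)\,N\sum_jP_{ij}x_j^{\mathsf d}, \tag{2}
$$

$$
\beta_j^+\sum_i\alpha_iK_{ij}(x^+)=\frac1N. \tag{3}
$$

Rescaling $\beta$ rescales $\beta^+$ by the same factor and leaves $x^+$ unchanged. The state space is $\mathbb R^{nN}\times(\mathbb R_{>0}^N/{\sim})$.

For each $x$, exactly one matrix of the form $(\alpha_iK_{ij}(x)\beta_j)$ with positive $\alpha,\beta$ has all row and column sums equal to $1/N$. It is the unique solution $P^*(x)$ of the entropic OT problem [9, Chapter 4].

The next fact is classical [10], and we include a proof for completeness.

**Lemma 1.** Each $\bar A_i$ is stable. △

*Proof.* Drop the index $i$. Deleting the first input of an optimal sequence for $v$ and appending a zero gives an admissible sequence for $\bar Av$. Hence $\bar A^\top\mathcal G\bar A+F^\top F\preceq\mathcal G$. If $\bar Av=zv$ with $|z|\ge1$, this forces $Fv=0$, and so $Av=zv$. Since $\mathcal G=A^\top(B^\top)^{-1}F$, we get $0=v^{\mathsf H}\mathcal Gv=|z|^{2T_h}v^{\mathsf H}G^{-1}v$. Thus $v=0$. ∎

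## III. Problem formulation

For a permutation $\sigma$, let $P^\sigma$ have entries $1/N$ at the positions $(i,\sigma(i))$ and zeros elsewhere. A family of equilibria $(x^{\mathsf e}(\varepsilon),\beta^{\mathsf e}(\varepsilon))$ of (1)–(3) belongs to $\mathrm{Exp}(\sigma)$ if, for some $\zeta>0$,

$$
\max_i\|x_i^{\mathsf e}(\varepsilon)-x_{\sigma(i)}^{\mathsf d}\|+\|P^*(x^{\mathsf e}(\varepsilon))-P^\sigma\|_2=o(e^{-\zeta/\varepsilon})\quad\text{as }\varepsilon\to+0 .
$$

For invertible $A_i$, [1, Theorem 1] makes two claims.

- **(i)** An isolated equilibrium is locally asymptotically stable if $\varepsilon$ is large enough.
- **(ii)** If the targets are distinct, a family in $\mathrm{Exp}(\sigma)$ that is isolated at some parameter value is locally asymptotically stable for all small enough $\varepsilon$.

Near an equilibrium, we describe the class of $\beta$ by $b=\log\beta-\log\beta^{\mathsf e}$, choosing the representative with $1_N^\top b=0$. The projective metric used in [1] is then $d_{\mathcal H}(\beta,\beta^{\mathsf e})=\max_jb_j-\min_jb_j$, which is a norm of $b$. Stability thus has its usual meaning in the coordinates $(x,b)$.

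We use Lyapunov's indirect method: a fixed point of a $C^1$ map is locally exponentially stable if the Jacobian there is stable. Indeed, the map is a local contraction in any norm in which the Jacobian has norm less than one.

## IV. Linearizing Sinkhorn MPC

Fix an equilibrium $(x^{\mathsf e},\beta^{\mathsf e})$, let $P^{\mathsf e}$ be the corresponding matrix in (1), and put

$$
Q:=NP^{\mathsf e},\qquad d_{ij}:=x_j^{\mathsf d}-x_i^{\mathsf e}.
$$

At the equilibrium, $\beta^+=r\beta^{\mathsf e}$ for some $r>0$. By (1) and (3), the rows of $Q$ sum to $1$ and its columns to $1/r$. Hence $r=1$ and $P^{\mathsf e}=P^*(x^{\mathsf e})$. Using also (2) and the invertibility of $I-\bar A_i$, we have

$$
Q_{ij}>0,\qquad Q1_N=Q^\top1_N=1_N,\qquad \sum_jQ_{ij}d_{ij}=0. \tag{4}
$$

Define $\Sigma\in\mathbb R^{nN\times nN}$ and $L\in\mathbb R^{nN\times N}$ by

$$
(\Sigma p)_i:=\sum_jQ_{ij}d_{ij}d_{ij}^\top p_i,\qquad (Lb)_i:=\sum_jQ_{ij}d_{ij}b_j .
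$$

**Lemma 2.** The Jacobian at the equilibrium is the map $(\xi,b)\mapsto(\xi^+,b^+)$ on $\{1_N^\top b=0\}$ given by

$$
\xi_i^+=\bar A_i\xi_i+(I-\bar A_i)w_i,\qquad w:=\Sigma p+Lb, \tag{5}
$$

$$
b^+=Q^\top Qb-L^\top p^+, \tag{6}
$$

where $p_i:=\frac2\varepsilon\mathcal G_i\xi_i$ and $p_i^+:=\frac2\varepsilon\mathcal G_i\xi_i^+$. △

*Proof.* Let $\xi,a,b$ be the first variations of $x,\log\alpha,\log\beta$. The variation of $\log K_{ij}(x)$ is $d_{ij}^\top p_i$. Differentiating (1) and (3) gives

$$
\sum_jQ_{ij}(a_i+d_{ij}^\top p_i+b_j)=0,\qquad \sum_iQ_{ij}(a_i+d_{ij}^\top p_i^++b_j^+)=0 .
$$

By (4), the first equation says $a=-Qb$, and the second is then (6).

The barycenter in (2) equals $x_i^{\mathsf e}+N\sum_jP_{ij}d_{ij}$. Its variation is $\sum_jQ_{ij}d_{ij}(a_i+d_{ij}^\top p_i+b_j)$, which is $w_i$ by (4). This gives (5).

Finally, (4) implies $L1_N=0$ and hence $1_N^\top b^+=1_N^\top b$, so the normalization is preserved. ∎

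## V. Illustrative example

Take $N=2$, $n=1$, $A_i=B_i=T_h=1$, and $x_1^{\mathsf d}=-x_2^{\mathsf d}=1$, so that $\bar A_i=0$ and $\mathcal G_i=1$. Each root of $m=\tanh(2m/\varepsilon)$ gives an equilibrium $x^{\mathsf e}=[m;-m]$, $\beta^{\mathsf e}=1_2$, with $Q_{11}=Q_{22}=(1+m)/2$. Writing $s=1-m^2$ and $b=[t;-t]$, Lemma 2 becomes

$$
\xi_i^+=\frac{2s}\varepsilon\xi_i+st,\qquad t^+=(1-s)t-\frac s\varepsilon(\xi_1^++\xi_2^+).
$$

First, $\xi=[1;-1]$, $t=0$ is an eigenvector with eigenvalue $2s/\varepsilon$. The equilibrium $m=0$ is therefore unstable for $\varepsilon<2$, so some restriction on the equilibrium is needed in claim (ii).

Next, along the positive root, $s$ tends to zero exponentially as $\varepsilon\to+0$. The coupling coefficient $s/\varepsilon$ is then tiny, but the contraction margin $s$ of the Sinkhorn step is smaller still. A proof cannot rest only on the coupling being small.

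Finally, the function used in [1] is here $V=\|x-x^{\mathsf e}\|^2+\gamma\,d_{\mathcal H}(\beta,\beta^{\mathsf e})$. At $(x^{\mathsf e}+h1_2,\beta^{\mathsf e})$ it equals $2h^2$, and one step later it equals $8\gamma s^2|h|/\varepsilon^2+O(h^2)$. So for all $\varepsilon,\gamma>0$, it increases at points arbitrarily close to the equilibrium, and the decrease claimed in [1, (33)] fails. The theorem itself is correct, as we now show.

## VI. Stability of Sinkhorn MPC with an energy cost

### A. A stability criterion

Define

$$
\kappa:=\max_i\sup_{|z|\ge1}\bigl\|\mathcal G_i(zI-\bar A_i)^{-1}(I-\bar A_i)\bigr\|_2,\qquad s:=\max_i\sum_jQ_{ij}\|d_{ij}\|^2 .
$$

The gain $\kappa$ is finite by Lemma 1, and depends on neither $\varepsilon$ nor the equilibrium. The number $s$ is the largest variance of the targets under a row of $Q$.

**Proposition 1.** An equilibrium with $4\kappa s<\varepsilon$ is locally exponentially stable. △

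*Proof.* For $b\in\mathbb C^N$, double stochasticity gives

$$
D(b):=\sum_{i,j}Q_{ij}|b_j-(Qb)_i|^2=\|b\|^2-\|Qb\|^2 .
$$

By (4), $(Lb)_i=\sum_jQ_{ij}d_{ij}\bigl(b_j-(Qb)_i\bigr)$. The Cauchy–Schwarz inequality in each row yields

$$
\|Lb\|^2\le sD(b). \tag{7}
$$

Suppose that $(\xi^+,b^+)=z(\xi,b)$ in (5), (6), with $|z|\ge1$ and $1_N^\top b=0$. We must show that $(\xi,b)=0$. Multiplying (6) by $z^{-1}b^{\mathsf H}$, we get

$$
D(b)\le\bigl|\,\|b\|^2-z^{-1}\|Qb\|^2\bigr|=|(Lb)^{\mathsf H}p|\le\|Lb\|\,\|p\|. \tag{8}
$$

Together, (7) and (8) give $\|Lb\|\le s\|p\|$. Also $\|\Sigma p\|\le s\|p\|$, because $\Sigma$ is block diagonal with positive semidefinite blocks of trace at most $s$. Hence $\|w\|\le2s\|p\|$.

On the other hand, (5) gives $\xi_i=(zI-\bar A_i)^{-1}(I-\bar A_i)w_i$. Therefore

$$
\|p\|\le\frac{2\kappa}\varepsilon\|w\|\le\frac{4\kappa s}\varepsilon\|p\| .
$$

It follows that $p=0$, then $w=0$, and then $\xi=0$. By (8), $D(b)=0$. Since every $Q_{ij}$ is positive, $b$ is constant, and so $b=0$. The Jacobian is thus stable. ∎

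### B. Stability for large and small regularization

Let $\Delta:=\max_{i,j}\|x_i^{\mathsf d}-x_j^{\mathsf d}\|$. The following result contains both claims of [1, Theorem 1].

**Theorem 1.** For arbitrary $A_i$ and arbitrary targets, the dynamics (1)–(3) has the following properties.

- **(i)** If $\varepsilon>4\kappa\Delta^2$, every equilibrium is locally exponentially stable.
- **(ii)** Let a family of equilibria satisfy $\|P^*(x^{\mathsf e}(\varepsilon))-P^\sigma\|_2=o(\varepsilon)$ as $\varepsilon\to+0$, as every family in $\mathrm{Exp}(\sigma)$ does. Then $(x^{\mathsf e}(\varepsilon),\beta^{\mathsf e}(\varepsilon))$ is locally exponentially stable for all small enough $\varepsilon$. △

*Proof.* By (4), $x_i^{\mathsf e}$ is the mean of the targets under the $i$th row of $Q$. The mean minimizes the mean squared distance, so for any permutation $\sigma$,

$$
\sum_jQ_{ij}\|d_{ij}\|^2\le\sum_jQ_{ij}\|x_j^{\mathsf d}-x_{\sigma(i)}^{\mathsf d}\|^2\le\Delta^2\bigl(1-Q_{i\sigma(i)}\bigr).
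$$

In case (i), this gives $s\le\Delta^2$. In case (ii), it gives $s\le N\Delta^2\|P^{\mathsf e}-P^\sigma\|_2=o(\varepsilon)$. In both cases Proposition 1 applies. ∎

The proof is now complete, and we add three remarks.

*Remark 1 (The constant).* In Section V we have $\kappa=1$, and the equilibrium $m=0$ is unstable whenever $\varepsilon<2\kappa s$. The constant $4$ in Proposition 1 therefore cannot be lowered below $2$.

*Remark 2 (Underactuated agents).* From Section III on, the agents enter only through (1)–(3) and the stability of $\bar A_i$. The proof thus also covers [3, Theorem 2], where the closed loop has the same form with stable $\bar A_i$.

*Remark 3 (Several iterations per step).* Theorem 1 holds unchanged if a fixed number $S$ of Sinkhorn iterations is run at each time. The equilibria are the same, because the Sinkhorn iteration for a fixed positive kernel converges [9, Theorem 4.2].

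Put $R:=Q^\top Q$ and $M:=I+R+\dots+R^{S-1}$. The relation $a=-Qb$ does not involve the variation of $x$, so every iteration linearizes as in (6). Hence $b^+=R^Sb-ML^\top p^+$. Since $M^{-1}R^S\succeq0$ and $M^{-1}(I-R^S)=I-R$, multiplying by $z^{-1}b^{\mathsf H}M^{-1}$ again gives $D(b)\le\|Lb\|\,\|p\|$. The rest of the proof is identical.

## VII. Conclusion

We proved the stability theorem for Sinkhorn MPC through the single condition $4\kappa s<\varepsilon$. It holds for large $\varepsilon$ because the variance $s$ is bounded, and for small $\varepsilon$ because $s$ vanishes faster than $\varepsilon$ along the families in $\mathrm{Exp}(\sigma)$. Like the original statement, the result is local, and neither the rate nor the region of attraction is claimed to be uniform in $\varepsilon$. Estimating them is a natural next step.

## Appendix: Existence of the equilibria in claim (ii)

Membership in $\mathrm{Exp}(\sigma)$ is a hypothesis of claim (ii), so the proof above does not need such families to exist. Their existence is [1, Lemma 1], which is proved in [2]. We give a short argument so that the reader can see that the claim is not vacuous. The use of Brouwer's theorem follows [1, Proposition 2].

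**Proposition 2.** If every $A_i$ is invertible and the targets are distinct, then $\mathrm{Exp}(\sigma)$ is nonempty for every $\sigma$. △

*Proof.* Relabel the targets so that $\sigma=\mathrm{id}$. Each $\mathcal G_i$ is positive definite. Hence there are $r,\delta>0$, independent of $\varepsilon$, such that $K_{ij}(x)\le e^{-\delta/\varepsilon}K_{ii}(x)$ for all $j\ne i$ and all $x$ in $U:=\{x:\max_i\|x_i-x_i^{\mathsf d}\|\le r\}$.

Let $x\in U$. By the Birkhoff–von Neumann theorem, $P^*(x)$ is a convex combination $\sum_\pi t_\pi P^\pi$ over permutations $\pi$. For each $i$, we have $t_\pi\le NP^*_{i\pi(i)}(x)$ and $NP^*_{ii}(x)\le1$. So for $\pi\ne\mathrm{id}$,

$$
t_\pi^N\le\prod_i\frac{P^*_{i\pi(i)}(x)}{P^*_{ii}(x)}=\prod_i\frac{K_{i\pi(i)}(x)}{K_{ii}(x)}\le e^{-\delta/\varepsilon},
$$

where the scaling factors cancel in the product. Put $h_i(x):=N\sum_jP^*_{ij}(x)x_j^{\mathsf d}$. Then both $P^*(x)-P^{\mathrm{id}}$ and $h_i(x)-x_i^{\mathsf d}$ are $O(e^{-\delta/(N\varepsilon)})$, uniformly on $U$.

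For small $\varepsilon$, the map $h=[h_1;\cdots;h_N]$ therefore sends the compact convex set $U$ into itself. It is continuous, since $P^*(x)$ is the unique minimizer of a jointly continuous function over a fixed compact set. By Brouwer's theorem, $h$ has a fixed point $x^{\mathsf e}(\varepsilon)\in U$. Together with the column scaling of $P^*(x^{\mathsf e}(\varepsilon))$, this point is an equilibrium, and any $\zeta\in(0,\delta/N)$ meets the definition of $\mathrm{Exp}(\sigma)$. ∎
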